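# Learning DNF: What if All Terms Are Created Equal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning an $s$-term DNF formula over $n$ variables whose terms all have the same length, with membership queries and with no assumption on the distribution. Alman, Nadimpalli, Patel and Servedio showed that such formulas are PAC learnable in time $\exp(\log^{O(1)}(ns))$.

We show that they can be learned exactly, from membership and equivalence queries, in time $\mathrm{poly}(n)\, s^{O(\log s)}$. This is polynomial for up to $2^{O(\sqrt{\log n})}$ terms. Under a standard cryptographic assumption, we also show that the PAC problem is equivalent, up to polynomial overhead, to learning DNF of logarithmic width without queries. An exponent of $o(\log s)$ would therefore give an $n^{o(\log n)}$ time algorithm for $(\log n)$-juntas.

The main tool is a polynomial time algorithm that takes any satisfying assignment and locates every term it satisfies, up to $O(\log s)$ literals. The tool and the learning algorithms extend to terms whose lengths are only close to each other.

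## 1. Introduction

Many classification rules are lists of cases, where each case is a conjunction of simple conditions. Whether such rules, that is, DNF formulas, can be learned efficiently was asked in the paper that introduced PAC learning [Val84]. Under the uniform distribution, membership queries give a polynomial time algorithm [Jac97].

For arbitrary distributions the algorithms are much slower. A formula with $s$ terms over $n$ variables can be learned from examples in time $2^{O(n^{1/3}\log n\log s)}$ [KS04]. With queries it can be learned in time $\mathrm{poly}(n,2^s)$ [BR95], which was improved to $\mathrm{poly}(n)\,2^{\widetilde O(\sqrt s)}$ [ANPS25b]. If secure signatures exist, membership queries do not help in learning general DNF in polynomial time [AK95]. This leads one to look for broad subclasses where they do help.

Alman, Nadimpalli, Patel and Servedio [ANPS25a] found such a subclass. A DNF is *equal-length* if all its terms have the same number of literals. (They call it an *exact-DNF*. We reserve the word "exact" for the learning model.) The common length can be anything up to $n$, and the terms can overlap arbitrarily.

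They PAC learn this class with membership queries, under every distribution, in time $\exp(\log^{O(1)}(ns))\,\mathrm{poly}(1/\varepsilon)$. The hypothesis is a DNF with $O(s\log(1/\varepsilon))$ terms. Their basic step runs random walks on the satisfying assignments. It takes time $(ns)^{O(\log(ns))}$, and produces a list that contains *some* term of the formula.

**What was left open.** Three questions remain after this result.

(I) Can the class be learned *exactly*, in Angluin's model [Ang88], in quasi-polynomial time? Alman et al. state that they believe so [ANPS25a, footnote 4].

(II) Is the superpolynomial dependence on $n$ needed? The bounds above are polynomial only when $s$ is at most roughly $\log^2 n$.

(III) What is the right exponent? Terms of length $\log s$ are handled by brute force in time $n^{O(\log s)}$. Are long terms any harder?

### 1.1. Results

We answer all three questions, the last one under a cryptographic assumption. A DNF has *spread* $\Delta$ if the lengths of its terms differ by at most $\Delta$. Equal-length formulas are the case $\Delta=0$.

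(I) **Locating the terms.** Given any satisfying assignment $x$, one can compute in $\mathrm{poly}(n,s)$ time a list of at most $s$ terms. *Every* term of the formula that $x$ satisfies is within $O(\Delta+\log s)$ literals of a member of the list. See Theorem 3.5.

(II) **Exact and PAC learning.** Formulas of spread $\Delta$ are exactly learnable, with DNF hypotheses, in time
$$\mathrm{poly}(n)\,(s+\Delta)^{O(\Delta+\log s)}.$$
With an extra factor of $\mathrm{poly}(1/\varepsilon)$, they are PAC learnable by a DNF with $O(s\log(1/\varepsilon))$ terms. For equal-length formulas the time is $\mathrm{poly}(n)\,s^{O(\log s)}$. See Theorems 4.3 and 4.4.

(III) **Large spread.** With general hypotheses, exact learning takes time $n^{O(\log s+\sqrt{\Delta\log s})}$. See Theorem 4.5.

(IV) **Separated terms.** Equal-length formulas in which any two terms differ in at least $C\log s$ literals are exactly learnable in polynomial time. Here $C$ is an absolute constant. See Theorem 4.6.

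(V) **Equivalence with logarithmic width.** PAC learning equal-length DNF with queries reduces, with polynomial overhead, to PAC learning DNF of logarithmic width without queries. The converse holds if sufficiently secure signatures exist. See Theorem 5.1.

The constants in the exponents are large, and we have not tried to optimize them.

### 1.2. Technique: Sampling from a union of hidden subcubes

The satisfying assignments form a union of $s$ subcubes. Give each assignment the weight $\lambda^{t}$, where $t$ is its Hamming distance from $x$ and $\lambda<1$. If all terms have the same length, then a term $T$ satisfied by $x$ is at least as heavy as any other term. So a weighted sample from the union lands in $T$ with probability at least $1/s$, however $x$ was chosen. Sampling from a union of subcubes is classical when the subcubes are known [KLM89], but here they are hidden.

Our first step is a substitute sampler, which needs only a guess for $T$ that is wrong in at most $D$ literals. The variables that the guess leaves free are sampled directly. Of the variables that the guess fixes, we unfreeze a random $\lambda$ fraction and enumerate the satisfying assignments reachable through them. For $\lambda=\Theta(\log s/D)$, there are typically only $s^{O(1)}$ of these.

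Our second step uses the sampler twice. We draw one sample and pin the variables that it flipped. If the sample came from $T$, this removes the terms that are far from $T$. We then draw many more samples, and record which variables are rarely flipped. These variables form a new guess, with at most $D/64$ errors. A simple test discards the guesses that are far from all terms, which keeps the list short. After $O(\log n)$ rounds the error is $O(\Delta+\log s)$.

**Ideas from earlier work.** Alternately expanding and pruning a list of candidate terms is the outline of [ANPS25a]. Grouping terms by their distance also appears in [CPPS26]. Probing the distance scale $D$ by sampling coordinates at rate about $1/D$ comes from near neighbor search [IM98, KOR00].

In Section 4 we find relevant variables along a path between two examples, as in [BHL95], and we use noise to suppress long terms, as in [ANPS25b]. The latter paper also combines partial terms with the polynomial method of [KS04], as our Theorem 4.5 does. The converse reduction in Section 5 is the construction of [AK95], with padding.

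### 1.3. Paper organization

Section 2 contains the definitions and two known tools. Section 3 shows how to locate the terms. Section 4 derives the learning algorithms, and Section 5 proves the equivalence with logarithmic width.

## 2. Preliminaries

Throughout, $n,s\ge2$ and $0\le\Delta\le n$ are integers, and $\log$ is in base two. A *rate-$q$ subset* of a set contains each element independently with probability $q$.

**Terms and distances.** A *term* $T$ is a set of literals on distinct variables, and $\mathrm{var}(T)$ is its set of variables. Let $v_T(u)$ be the number of literals of $T$ that the assignment $u$ violates. The *distance* between two terms is the size of their symmetric difference:
$$\mathrm d(T,T')=|T\triangle T'|=2|T\setminus T'|+|T'|-|T|. \tag{2.1}$$

An *$s$-term DNF* is a disjunction of at most $s$ terms. A point $u$ is *positive* if $f(u)=1$, and *negative* otherwise. A variable is *sensitive* at a positive point $u$ if flipping it makes $u$ negative. Such a variable appears in every term that $u$ satisfies.

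**Learning models.** A *membership query* returns $f(u)$ for a chosen $u$. An *equivalence query* submits a hypothesis, and either confirms that it equals $f$ or returns an arbitrary point where they differ. An *exact learner* uses both kinds of queries to find a hypothesis equal to $f$. A *PAC learner* gets labeled examples from an unknown distribution, and has to output a hypothesis with error at most $\varepsilon\le 1/2$ under that distribution.

Our learners are randomized and succeed with probability at least $2/3$, which can be amplified in the standard way. They are given $n$, $s$ and $\Delta$. We also assume that they know a number $w$ such that all term lengths lie in $[w,w+\Delta]$. To remove this assumption, run the learner for each $w\le n$ with a time limit. An equivalence query, or a fresh sample, identifies a successful run.

**Polynomials and halfspaces.** The following two results are used only in Section 4.4. The first is the bound on the small-error approximate degree of OR, after symmetrization.

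**Lemma 2.1** ([BCWZ99]). *For every integer $m\ge1$ and every $2^{-m}\le\eta\le1/3$, there is a real polynomial $q$ of degree $O(\sqrt{m\log(1/\eta)})$ with $q(0)=1$ and $|q(j)|\le\eta$ for $j=1,\dots,m$.*

**Lemma 2.2** ([MT94]). *Halfspaces over $\{0,1\}^m$ can be learned from equivalence queries alone, with halfspace hypotheses, in $\mathrm{poly}(m)$ time.*

## 3. Locating the terms through a given point

**The problem.** We have membership access to an $s$-term DNF $f$ whose terms have length at least $w$. We are also given a positive point $x$. A *target* is a term of $f$ that $x$ satisfies and that has length at most $w+\Delta$. The task is to approximate all the targets. Put
$$\ell=\lceil\log(8s)\rceil\qquad\text{and}\qquad K=2^{12}(\ell+\Delta).$$

### 3.1. Setup

By negating variables, assume that $x$ is the all-zero point. This does not change distances between terms. Identify an assignment with the set $S\subseteq[n]$ of its ones. A term is then a pair $(P,N)$ of disjoint sets, and $S$ satisfies it if $P\subseteq S$ and $N\cap S=\emptyset$.

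The terms satisfied by $x$ have the form $(\emptyset,Z)$, and we identify such a term with the set $Z$. In Sections 3.2–3.4 we fix a target $Z$. It is used only in the analysis. Every term $(P,N)$ of $f$ has $|P|+|N|\ge w\ge|Z|-\Delta$, so
$$|Z|-|N|\le\Delta+|P|. \tag{3.1}$$

For $\lambda>0$, let $\mu_\lambda$ be the law of a rate-$\frac{\lambda}{1+\lambda}$ subset of $[n]\setminus Z$. Thus
$$\mu_\lambda(S)=\lambda^{|S|}(1+\lambda)^{|Z|-n}\qquad\text{for }S\subseteq[n]\setminus Z.$$
For a DNF $g$, define two sums over its terms:
$$\Phi_\lambda(g)=\sum_{(P,N)}(2\lambda)^{|P|}(1+\lambda)^{|Z|-|N|},\qquad \Psi_\lambda(g)=\sum_{(P,N)}(2\lambda)^{|P|}(1+2\lambda)^{|Z\setminus N|}.$$
The first is small when no term is much heavier than $Z$. The second is small when, in addition, the heavy terms contain most of $Z$. Comparing summands gives $\Phi_\lambda(g)\le\Psi_\lambda(g)$.

### 3.2. Weighted sampling via enumeration

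The procedure $\mathsf{Sample}(g,B,\lambda,M)$ gets membership access to a DNF $g$, a guess $B\subseteq[n]$, a number $\lambda\in(0,1/4]$ and an integer $M$. Let $p=\lambda/(1+\lambda)$.

(I) Draw a rate-$p$ subset $X$ of $[n]\setminus B$, and a rate-$\lambda$ subset $R$ of $B$.

(II) Let $\mathcal C$ be the family of sets $Y\subseteq R$ that can be ordered so that $g(X\cup Y')=1$ for every prefix $Y'$, including $\emptyset$ and $Y$. Enumerate $\mathcal C$ by breadth-first search from $\emptyset$, adding one element at a time. Fail as soon as more than $M$ sets are found.

(III) For each $Y\in\mathcal C$, output $X\cup Y$ with probability $1/M$. Fail with the remaining probability.

The running time is $\mathrm{poly}(n,M)$.

**Lemma 3.1.** *Suppose that $Z$ is a term of $g$, that $|B\triangle Z|\le D$, and that $M\ge2\Phi_\lambda(g)e^{2\lambda D}$. Then the procedure outputs each set $S$ with probability*
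$$\kappa\cdot a(S)\cdot\lambda^{|S\cap Z|}\,\mu_\lambda(S\setminus Z),$$
*where $\kappa\ge e^{-\lambda D}/M$ does not depend on $S$, and the function $a$ satisfies*
$$0\le a(S)\le g(S)\qquad\text{and}\qquad\mathbb E_{S\sim\mu_\lambda}[a(S)]\ge1/2.$$
*In particular, the procedure succeeds with probability at least $\kappa/2$.*

*Proof.* To output $S$, the procedure must draw $X=S\setminus B$ and $R\supseteq S\cap B$. This happens with probability $\lambda^{|S|}(1+\lambda)^{|B|-n}$. Let $a(S)$ be the probability, conditioned on this event, that $S\cap B\in\mathcal C$ and $|\mathcal C|\le M$. The stated formula then holds with $\kappa=(1+\lambda)^{|B|-|Z|}/M\ge e^{-\lambda D}/M$. Also, $a(S)=0$ if $g(S)=0$.

Now draw $S\sim\mu_\lambda$. Let $X=S\setminus B$, and let $R$ be the union of $S\cap B$ with an independent rate-$\lambda$ subset of $B$. Given $S$, this is the conditional law in the definition of $a(S)$. Every subset of $S$ satisfies $Z$, so $S\cap B\in\mathcal C$. Therefore $\mathbb E[a(S)]=\mathbb P[\,|\mathcal C|\le M\,]$.

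Fix a term $(P,N)$ of $g$, and count the sets $Y\subseteq R$ for which $X\cup Y$ satisfies it. This count is a product of independent factors, one for each variable $i$. Their expectations are as follows.

- If $i\in P$, it is $\mathbb P[i\in X\cup R]\le p+\lambda\le2\lambda$.
- If $i\in N\setminus B$, it is $\mathbb P[i\notin X]$. This equals $(1+\lambda)^{-1}$ if $i\notin Z$, and $1$ if $i\in Z$.
- If $i\in B\setminus(P\cup N)$, it is $1+\mathbb P[i\in R]$. This equals $1+\lambda$ if $i\in Z$, and is at most $(1+\lambda)^2$ if $i\notin Z$.
- In all other cases it is $1$.

In the second and third items, the larger value occurs only for $i\in B\triangle Z$. So the expected count is at most
$$(2\lambda)^{|P|}(1+\lambda)^{|B\setminus N|-|N\setminus B|+D}=(2\lambda)^{|P|}(1+\lambda)^{|B|-|N|+D}\le(2\lambda)^{|P|}(1+\lambda)^{|Z|-|N|+2D}.$$
Summing over the terms gives $\mathbb E|\mathcal C|\le\Phi_\lambda(g)e^{2\lambda D}\le M/2$. Markov's inequality completes the proof. ∎

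### 3.3. Approximating a term via marginals

If $Z$ were the only term and the enumeration never failed, a sample would contain each variable outside $Z$ with probability $p$, and no variable of $Z$. The next lemma shows that when $\Psi_\lambda(g)$ is small, few variables depart from this pattern enough to be misclassified.

**Lemma 3.2.** *In the setting of Lemma 3.1, assume that $\lambda\le1/8$. Let $m_i$ be the probability that the output contains $i$, conditioned on success. Let*
$$G=\{i\in Z: m_i\ge p/4\}\qquad\text{and}\qquad E=\{i\notin Z: m_i\le p/2\}.$$
*Then $|G|+|E|\le 8\ln\bigl(2\Psi_\lambda(g)\bigr)/\lambda$.*

*Proof.* Let $\nu$ be the law of the output, conditioned on success. By Lemma 3.1, $\nu(S)\le2g(S)\lambda^{|S\cap Z|}\mu_\lambda(S\setminus Z)$. Hence
$$\mathbb E_\nu\bigl[2^{|S\cap Z|-|S\cap E|}\bigr]\le2\sum_{(P,N)}\ \sum_{S\text{ satisfies }(P,N)}(2\lambda)^{|S\cap Z|}\,2^{-|S\cap E|}\,\mu_\lambda(S\setminus Z).$$
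The inner sum is a product over the variables, with the following factors.

| | $i\in P$ | $i\in N$ | $i\notin P\cup N$ |
|---|---|---|---|
| $i\in Z$ | $2\lambda$ | $1$ | $1+2\lambda$ |
| $i\in E$ | $p/2$ | $1-p$ | $1-p/2$ |
| $i\notin Z\cup E$ | $p$ | $1-p$ | $1$ |

Since $p\le2\lambda$ and $p/2\le2\lambda(1-p/2)$, the product is at most $(2\lambda)^{|P|}(1+2\lambda)^{|Z\setminus N|}(1-p/2)^{|E|}$. The expectation is thus at most $2\Psi_\lambda(g)e^{-p|E|/2}$. By Jensen's inequality,
$$\ln2\cdot\Bigl(\sum_{i\in Z}m_i-\sum_{i\in E}m_i\Bigr)\le\ln\bigl(2\Psi_\lambda(g)\bigr)-\frac{p|E|}{2}.$$
The first sum is at least $p|G|/4$, and the second is at most $p|E|/2$. It follows that
$$p\Bigl(\frac{\ln2}{4}|G|+\frac{1-\ln2}{2}|E|\Bigr)\le\ln\bigl(2\Psi_\lambda(g)\bigr).$$
Both coefficients exceed $0.15$, and $p\ge8\lambda/9$. This implies the claim. ∎

### 3.4. Isolating a term via pinning

The sum $\Psi_\lambda(f)$ may be huge, because $f$ may have heavy terms that are far from $Z$. We remove them by forcing the variables of one sample to be ones.

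For $y\subseteq[n]$, let $f_y(S)=f(y\cup S)$. This is a DNF. Its terms are the pairs $(P\setminus y,N)$, where $(P,N)$ ranges over the terms of $f$ with $N\cap y=\emptyset$.

The procedure $\mathsf{Refine}(B,D)$ is defined for $D\ge2K$. It sets
$$\lambda=2^{10}\ell/D\le1/8,\qquad p=\frac{\lambda}{1+\lambda},\qquad M=\bigl\lceil8s\,e^{6\lambda D}\bigr\rceil=s^{O(1)},$$
and does the following.

(I) Draw $y$ by one call to $\mathsf{Sample}(f,B,2\lambda,M)$. Fail if this call fails.

(II) Call $\mathsf{Sample}(f_y,B,\lambda,M)$ independently $\Theta(Me^{\lambda D}p^{-2}\log n)$ times. Fail if no call succeeds. Otherwise, let $\widehat m_i$ be the fraction of the successful calls whose output contains $i$.

(III) Output $B'=\{i:\widehat m_i<3p/8\}$.

**Lemma 3.3.** *The procedure takes $\mathrm{poly}(n,s,D)$ time. If $Z$ is a target and $|B\triangle Z|\le D$, then with probability at least $s^{-O(1)}$ it outputs a set $B'$ with $|B'\triangle Z|\le D/64$.*

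*Proof.* The time bound is immediate. By (3.1), and since $4\lambda(1+2\lambda)\le1$,
$$\Phi_{2\lambda}(f)\le\sum_{(P,N)}(4\lambda)^{|P|}(1+2\lambda)^{\Delta+|P|}\le s\,e^{2\lambda\Delta}.$$
As $\Delta\le D$, we have $M\ge2\Phi_{2\lambda}(f)e^{4\lambda D}$. So Lemma 3.1 applies to step (I).

Suppose first that $y\sim\mu_{2\lambda}$. A term $(P,N)$ survives in $f_y$ with probability $(1+2\lambda)^{-|N\setminus Z|}$. Independently of this, each $i\in P$ lies in $y$ with probability at most $2\lambda$, so $\mathbb E[(2\lambda)^{|P\setminus y|}]\le(4\lambda)^{|P|}$. Therefore
$$\mathbb E\bigl[\Psi_\lambda(f_y)\bigr]\le\sum_{(P,N)}(4\lambda)^{|P|}(1+2\lambda)^{|Z\setminus N|-|N\setminus Z|}=\Phi_{2\lambda}(f)\le s\,e^{2\lambda\Delta}.$$

Call $y$ *good* if $y\cap Z=\emptyset$ and $\Psi_\lambda(f_y)\le4s\,e^{2\lambda\Delta}$. By Markov's inequality, the good sets have $\mu_{2\lambda}$-measure at least $3/4$. By Lemma 3.1, step (I) outputs a good set with probability
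$$\kappa\sum_{y\text{ good}}a(y)\mu_{2\lambda}(y)\ge\kappa\Bigl(\frac12-\frac14\Bigr)\ge\frac{e^{-2\lambda D}}{4M}=s^{-O(1)}.$$

Fix a good $y$. Then $Z$ is a term of $f_y$, and
$$M\ge2\Psi_\lambda(f_y)e^{2\lambda D}\ge2\Phi_\lambda(f_y)e^{2\lambda D}.$$
So Lemmas 3.1 and 3.2 apply to step (II), and each call there succeeds with probability at least $e^{-\lambda D}/(2M)$. By Chernoff bounds, with probability at least $1/2$ we have $|\widehat m_i-m_i|\le p/8$ for all $i$.

In that case $Z\setminus B'\subseteq G$ and $B'\setminus Z\subseteq E$. By Lemma 3.2,
$$|B'\triangle Z|\le\frac{8\bigl(\ln(8s)+2\lambda\Delta\bigr)}{\lambda}\le\frac{D}{128}+16\Delta\le\frac{D}{64}.\qquad∎$$

### 3.5. Handling false guesses

Repeating $\mathsf{Refine}$ multiplies the number of guesses by a polynomial factor, and most of the new guesses are wrong. We cannot tell which ones are close to a target. It is enough, however, to discard those that are far from every term.

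The procedure $\mathsf{Prune}$ gets a list of sets and a number $\rho\ge2\ell+\Delta$. Let $q=\ell/\rho\le1/2$. For a set $B$, let $\alpha(B)$ be the probability that a rate-$q$ subset of $[n]\setminus B$ satisfies $f$.

(I) For each $B$ in the list, estimate $\alpha(B)$ by sampling, to within $4^{-\ell}/4$.

(II) Accept $B$ if the estimate is at least $\frac34\cdot4^{-\ell}$ and $|B|\le w+\Delta+\rho$.

(III) Greedily choose, and output, a maximal family of accepted sets whose pairwise distances exceed $16\rho$.

**Lemma 3.4.** *Assume that all the estimates are accurate. Then the output has at most $s$ sets, and each is within distance $8\rho$ of a term of $f$. Every target that is within distance $\rho$ of an input set is within distance $17\rho$ of an output set.*

*Proof.* Let $B$ be accepted. Then $\alpha(B)\ge4^{-\ell}/2$, so some term $T=(P,N)$ is satisfied by the random subset with probability at least $4^{-\ell}/(2s)\ge8^{-\ell}$. This probability is also at most
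$$q^{|P|}(1-q)^{|N\setminus B|}\le e^{-q|T\setminus B|},$$
where $B$ is viewed as a term. Hence $|T\setminus B|\le\rho\ln8\le3\rho$. By (2.1), $\mathrm d(T,B)\le6\rho+\Delta+\rho\le8\rho$. No term is within distance $8\rho$ of two output sets, so there are at most $s$ output sets.

Now let $Z$ be a target with $|B\triangle Z|\le\rho$ for some input set $B$. Then $|B|\le w+\Delta+\rho$, and $\alpha(B)\ge(1-q)^{\rho}\ge4^{-\ell}$. So $B$ is accepted. By maximality, it is within distance $16\rho$ of an output set. ∎

**Theorem 3.5.** *Let $f$ be an $s$-term DNF whose terms have length at least $w$, and let $x$ be a positive point. Using membership queries and $\mathrm{poly}(n,s,\log(1/\delta))$ time, one can compute a list of at most $s$ terms, all satisfied by $x$. With probability at least $1-\delta$, the following hold for $K=O(\Delta+\log s)$.*

*(A) Every term of $f$ that $x$ satisfies, and that has length at most $w+\Delta$, is within distance $K$ of a member of the list.*

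*(B) Every member of the list is within distance $K$ of a term of $f$.*

*Proof.* We maintain a list of at most $s$ sets for which (A) and (B) hold with $D$ in place of $K$. Start with the list $\{\emptyset\}$ and with $D=2^jK$, for the smallest $j\ge0$ such that $D\ge n$.

While $D\ge2K$, do the following. Run $\mathsf{Refine}(B,D)$ independently $s^{O(1)}\log(n/\delta)$ times for every $B$ in the list. Apply $\mathsf{Prune}$ to all the results, with $\rho=D/64$. Take its output as the new list, and halve $D$.

There are $O(\log n)$ rounds, and $D\le2n$ in each of them. There are at most $s$ targets. By Lemma 3.3 and a union bound, with probability at least $1-\delta/2$, every round produces a set within distance $\rho$ of every target.

Taking $s^{O(1)}\log(n/\delta)$ samples per estimate makes all the estimates accurate with probability at least $1-\delta/2$. Since $17\rho\le D/2$, Lemma 3.4 then restores the invariant after each round. If a list ever has more than $s$ sets, we stop and return the empty list, so the time bound always holds. ∎

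**Remark 3.6.** The error $\Theta(\log s)$ is unavoidable, even for $\Delta=0$. The constant function $1$ can be written with $2^k$ terms on any $k=\lfloor\log s\rfloor$ variables, and queries reveal nothing about these variables. Choose them at random. For large $n$, they are likely to avoid every member of the list that has length at most $2k$. Then every member is at distance at least $k$ from every term.

## 4. From located terms to a hypothesis

In this section all terms of $f$ have length in $[w,w+\Delta]$, and assignments are again bit strings. Put $r=3K=O(\Delta+\log s)$.

### 4.1. Anchors

The learner keeps a set $\mathcal A$ of terms, called *anchors*, which is initially empty. To *process* a positive point $x$, it runs the algorithm of Theorem 3.5 on $x$. It then goes over the returned terms, and adds each one whose distance from all current anchors exceeds $2K$.

We choose $\delta$ so that all these runs succeed with probability $0.99$, and assume from now on that they do. Every anchor is then within distance $K$ of a term, and no two anchors share such a term. So $|\mathcal A|\le s$, and every anchor has length at most $w+\Delta+K\le w+r$.

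A term $T$ of $f$ is *anchored* if it is within distance $r$ of an anchor. Let $B_T$ be the earliest such anchor. Once $x$ is processed, all the terms that $x$ satisfies are anchored. Let $f_{\mathcal A}$ be the disjunction of the anchored terms.

Trying all terms within distance $r$ of an anchor would cost $n^{O(r)}$ time. To remove $n$ from the base of this bound, we find the few variables on which the anchors need correcting.

### 4.2. Finding the variables that matter

The learner also keeps a set $J$ of variables, initially empty. Let $\xi=1/(2(s+r))$.

A *probe* takes an anchor $B$ and a point $u$ with $v_B(u)\le r$. It flips each variable outside $\mathrm{var}(B)$ independently with probability $\xi$, obtaining a point $u'$. If $u'$ is positive, it adds to $J$:

- the variables on which $u'$ violates $B$, and
- the variables outside $\mathrm{var}(B)$ that are sensitive at $u'$.

**Lemma 4.1.** *With probability at least $0.99$, the first $Q$ probes, even if chosen adaptively, add only $O\bigl(s^2(s+r)\log(sQ)\bigr)$ variables to $J$.*

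*Proof.* Let $\Lambda=\ln(100sQ)/\xi$. A term with at least $\Lambda$ variables outside $\mathrm{var}(B)$ is satisfied by $u'$ with probability at most $(1-\xi)^\Lambda\le1/(100sQ)$. So with probability at least $0.99$ this happens in none of the probes. Assume so.

Consider a probe in which $u'$ satisfies a term $T$. A literal of $T\setminus B$ either has its variable outside $\mathrm{var}(B)$, or is the negation of a literal of $B$ that $u'$ violates. Hence $|T\setminus B|\le\Lambda+r$. Since $|B|-|T|\le r$, identity (2.1) gives $\mathrm d(T,B)\le2\Lambda+3r$.

Every variable added by this probe appears in $T\triangle B$. There are at most $s^2$ pairs $(T,B)$, so $|J|\le s^2(2\Lambda+3r)$. ∎

The procedure $\mathsf{Update}(x,z)$ does the following for every anchor $B$ with $v_B(x)\le r$ and $v_B(z)\le r$. Here $J$ denotes its value at the start of the call.

(I) Let $x'$ be the point that agrees with $z$ on $J\cup\mathrm{var}(B)$, and with $x$ elsewhere.

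(II) Take a shortest path in the hypercube from $x'$ to $z$. Probe each of its points, with the anchor $B$, independently $\Theta(n\log(ns))$ times.

When $z=x$, the path is the single point $x$.

For an anchored term $T$, let $T^J$ consist of the literals of $T$ on the variables in $J$, together with the literals of $B_T$ on the variables outside $J$. The next lemma says that a mistake of $T^J$ reveals a new variable.

**Lemma 4.2.** *Let $x$ satisfy an anchored term $T$. Each of the following holds with probability at least $1-(ns)^{-10}$.*

*(A) If $x$ does not satisfy $T^J$, then $\mathsf{Update}(x,x)$ enlarges $J$.*

*(B) If $x$ and a negative point $z$ both satisfy $T^J$, then $\mathsf{Update}(x,z)$ enlarges $J$.*

*Proof.* Let $B=B_T$. Then $v_B(x)\le|B\setminus T|\le r$, and $T$ has at most $r$ variables outside $\mathrm{var}(B)$.

(A) The point $x$ violates $B$ on some variable outside $J$. With probability at least $1-r\xi\ge1/2$, a probe at $x$ flips no variable of $T$. It then adds that variable to $J$.

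(B) We have $v_B(z)\le|B\setminus T^J|\le r$, so $B$ is used by the procedure. The point $x'$ satisfies the literals of $T$ on $J$, because $z$ does. Outside $J$ it equals $x$, because $x$ and $z$ both agree with $B$ on $\mathrm{var}(B)\setminus J$. So $x'$ satisfies $T$.

For each term of $f$, mark one variable on which $z$ violates it. Also mark the variables of $T$ outside $\mathrm{var}(B)$. At most $s+r$ variables are marked, so the random set of flips $e$ avoids all of them with probability at least $1/2$. In that case $f(x'\oplus e)=1$ and $f(z\oplus e)=0$.

The path changes only variables outside $J\cup\mathrm{var}(B)$. So in that case there is a point $u\ne z$ on the path such that $u\oplus e$ is positive and one of these variables is sensitive at it. By averaging, there is a fixed point of the path at which a probe enlarges $J$ with probability at least $1/(2n)$.

In both cases, the repetitions give the stated probability. ∎

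### 4.3. Exact and PAC learning

A *candidate* is a term that is within distance $r$ of some anchor and differs from that anchor only on variables of $J$. Let $\mathcal L$ be the set of candidates. It only grows with time, it contains $T^J$ for every anchored $T$, and
$$|\mathcal L|\le s\,(2|J|+1)^r. \tag{4.1}$$

The exact learner stores the set $\mathcal N$ of negative counterexamples seen so far. Its hypothesis is the disjunction of all the candidates that no point of $\mathcal N$ satisfies. On a negative counterexample, it adds the point to $\mathcal N$. On a positive counterexample $x$, it processes $x$, and then calls $\mathsf{Update}(x,z)$ for every $z\in\mathcal N\cup\{x\}$.

**Theorem 4.3.** *An $s$-term DNF of spread $\Delta$ can be learned exactly, from membership queries and equivalence queries with DNF hypotheses, in time $\mathrm{poly}(n)\,(s+\Delta)^{O(\Delta+\log s)}$.*

*Proof.* Let $x$ be a positive counterexample, and let $T$ be a term that it satisfies. Suppose that processing $x$ adds no anchor. Then $T$ was already anchored, and $T^J$ was a candidate.

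The hypothesis rejected $x$, so either $x$ does not satisfy $T^J$, or some point of $\mathcal N$ does. By Lemma 4.2, the set $J$ grows, except with probability $(ns)^{-10}$. Thus, with probability $0.99$, every positive counterexample enlarges $\mathcal A$ or $J$, and there are at most $s+n$ of them.

Each negative counterexample removes a candidate from the hypothesis permanently. So their number is at most the final size of $\mathcal L$, and the total time is $\mathrm{poly}(n,s,|\mathcal L|)$.

It remains to bound $|\mathcal L|$. The trivial bound $|J|\le n$ in (4.1) shows that there are at most $Q=n^{O(r)}$ probes. By Lemma 4.1, $|J|\le(sr)^{O(1)}\ln n$. Using (4.1) again, together with $(\ln n)^r\le r!\,n$, we get
$$|\mathcal L|\le n\,(sr)^{O(r)}=n\,(s+\Delta)^{O(\Delta+\log s)}.\qquad∎$$

**Theorem 4.4.** *An $s$-term DNF of spread $\Delta$ can be PAC learned with membership queries, under any distribution, in time $\mathrm{poly}(n/\varepsilon)\,(s+\Delta)^{O(\Delta+\log s)}$. The hypothesis is a DNF with $O(s\log(1/\varepsilon))$ terms.*

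*Proof.* Let $t=\lceil s\ln(2/\varepsilon)\rceil$. Draw $\Theta(tn/\varepsilon)$ examples, and process the positive ones. A *sweep* calls $\mathsf{Update}(x,z)$ for every positive example $x$ and every example $z$. Perform sweeps until one of them leaves $J$ unchanged. This takes at most $n+1$ sweeps.

By Lemma 4.2, with probability $0.99$ the following holds at the end, for every term $T$ that some example satisfies. The candidate $T^J$ accepts all the examples that satisfy $T$, and it accepts no negative example.

So among the candidates that accept no negative example, some $s$ cover all the positive examples. After $t$ steps of greedy covering, the fraction of positive examples left uncovered is at most $(1-1/s)^t\le\varepsilon/2$. There are $2^{O(tn)}$ formulas with at most $t$ terms. By Chernoff and union bounds, the resulting DNF has error at most $\varepsilon$ with probability $0.99$.

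The number of probes is $\mathrm{poly}(n,s,1/\varepsilon)$, so $|J|\le(sr)^{O(1)}\ln(n/\varepsilon)$ by Lemma 4.1. As before, $|\mathcal L|\le(n/\varepsilon)(sr)^{O(r)}$, which gives the running time. ∎

### 4.4. Large spread

Near its anchor, a term can be violated in only $O(r)$ places. It can therefore be approximated there by a polynomial of low degree, however long it is.

**Theorem 4.5.** *An $s$-term DNF of spread $\Delta$ can be learned exactly, from membership and equivalence queries, in time $n^{O(\log s+\sqrt{\Delta\log s})}$.*

*Proof.* Let $q$ be the polynomial of Lemma 2.1 for $m=2r$ and $\eta=1/(3s)$. Its degree is $d=O(\sqrt{r\log s})=O(\log s+\sqrt{\Delta\log s})$. Consider
$$H(u)=\sum_{T\text{ anchored}}\mathbf 1\bigl[v_{B_T}(u)\le r\bigr]\;q\bigl(v_T(u)\bigr).$$
If $u$ satisfies $T$, then $v_{B_T}(u)\le r$, and the summand of $T$ equals $1$. Otherwise, either the indicator is zero or $1\le v_T(u)\le2r$. The summand then has absolute value at most $1/(3s)$. Hence $f_{\mathcal A}(u)=1$ if and only if $H(u)\ge1/2$.

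Each $v_T$ is an affine function of $u$. So $f_{\mathcal A}$ is a halfspace over the Boolean features
$$\mathbf 1[v_B(u)\le r]\prod_{i\in I}u_i,\qquad B\in\mathcal A,\quad|I|\le d.$$
There are at most $s(n+1)^d$ features, and the learner knows all of them.

Run the algorithm of Lemma 2.2 over these features. A negative counterexample is also negative for $f_{\mathcal A}$, so pass it on. A positive counterexample is first processed. If $\mathcal A$ does not change, the point is positive for $f_{\mathcal A}$, so pass it on. If $\mathcal A$ changes, restart with the new features. There are at most $s$ restarts, and each run takes time polynomial in $s(n+1)^d$. ∎

### 4.5. Separated terms

For equal-length formulas, the superpolynomial cost is caused only by terms that are close to one another. Here $\Delta=0$, so $K=O(\log s)$.

**Theorem 4.6.** *An equal-length $s$-term DNF whose terms are at pairwise distance at least $4K$ can be learned exactly, with DNF hypotheses, in $\mathrm{poly}(n,s)$ time.*

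*Proof.* The hypothesis is the disjunction of a list of terms, initially empty. On a negative counterexample, delete the terms that it satisfies.

On a positive counterexample $x$, run the algorithm of Theorem 3.5. For each returned term $B$, draw $\Theta(2^K\log s)$ uniform points satisfying $B$. For each positive point $u$ among them, add to the list the term that fixes the sensitive variables of $u$ to their values in $u$.

Let $x$ satisfy the term $T$ of $f$, and let $B$ be a returned term within distance $K$ of $T$. Both are satisfied by $x$, so $u$ satisfies $T$ with probability at least $2^{-K}$. Condition on this event.

Any other term $T'$ has $|T'\setminus T|\ge2K$, and so it has at least $K$ literals outside $B\cup T$. These are violated independently, each with probability at least $1/2$. Hence
$$\mathbb P[v_{T'}(u)\le1]\le(K+1)2^{-K}\le\frac1{2s}.$$
With probability at least $1/2$, then, no neighbor of $u$ satisfies another term. In that case the term added for $u$ is $T$ itself.

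Terms of $f$ are never deleted. So with probability $0.9$ there are at most $s$ positive counterexamples. Each adds $s^{O(1)}$ terms, and each negative counterexample deletes at least one term. ∎

**Remark 4.7.** Suppose that the terms have length $k\ge8K$, with arbitrary variables and independent uniform signs. By Hoeffding's inequality, two terms are at distance less than $k/2$ with probability at most $e^{-k/8}$. So Theorem 4.6 applies with probability at least $1-s^2e^{-k/8}$.

## 5. Equivalence with logarithmic width

A DNF over $n$ variables is *narrow* if it has at most $n$ terms, each of length at most $\log n$. Adding polynomially many dummy variables makes any DNF of polynomial size and width $O(\log n)$ narrow. Every function of at most $\log n$ variables, that is, every $(\log n)$-junta, is a narrow DNF.

**The assumption.** Part (B) below assumes a signature scheme for $n$-bit messages that runs in $\mathrm{poly}(n)$ time and has deterministic signing and verification. It must be existentially unforgeable under chosen message attacks by circuits of size $n^{O(\log n)}$. Such a scheme exists if there are one-way functions secure against circuits of subexponential size [Rom90, Gol04]. Part (A) is unconditional.

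In the following theorem, "learnable" means PAC learnable under every distribution, to every fixed error $\varepsilon$.

**Theorem 5.1.** *Let $t$ be a nondecreasing function with $n\le t(n)\le n^{O(\log n)}$.*

*(A) If narrow DNFs are learnable without queries in time $O(t(n))$, then equal-length $s$-term DNFs are learnable with membership queries in time $t\bigl((ns)^{O(1)}\bigr)^{O(1)}$.*

*(B) Assume that a signature scheme as above exists. If equal-length $s$-term DNFs are learnable with membership queries in time $O(t(ns))$, then narrow DNFs are learnable without queries in time $t\bigl(n^{O(1)}\bigr)^{O(1)}$.*

*Proof.* In both parts, assume that the given learner succeeds with probability $0.9$.

(A) Here $r=O(\log s)$. Extend each point $u$ by the bits $\mathbf 1[v_B(u)=j]$, for $B\in\mathcal A$ and $0\le j\le r$.

Let $T$ be an anchored term, and let $B=B_T$. Then $u$ satisfies $T$ if and only if there is a set $Y\subseteq B\setminus T$ such that

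- $v_B(u)=|Y|$,
- $u$ violates every literal of $Y$, and
- $u$ satisfies $T\setminus B$.

Indeed, the first two conditions say that $Y$ is exactly the set of literals of $B$ that $u$ violates. For a fixed $Y$, the three conditions form a term of length at most $r+1$ in the extended variables. So $f_{\mathcal A}$ is a DNF with at most $s2^r$ such terms. After adding dummy variables, it is a narrow DNF over $n'=(ns)^{O(1)}$ variables.

Let $\tau\ge1/\varepsilon$ bound the time of the narrow learner on $n'$ variables with error $\varepsilon/2$. Draw $m=10^4s\tau$ examples, and process the positive ones. If a term has probability $\beta$, then no example satisfies it with probability $(1-\beta)^m$, and $\beta(1-\beta)^m\le1/m$. So the terms that no example satisfies have expected total probability at most $s/m$.

By Markov's inequality, with probability $0.99$ the functions $f$ and $f_{\mathcal A}$ differ on a set of probability at most $1/(100\tau)$. Now run the narrow learner on fresh extended examples. With probability $0.99$, all their labels agree with $f_{\mathcal A}$. When the learner succeeds, its hypothesis has error at most $\varepsilon/2+1/(100\tau)\le\varepsilon$ with respect to $f$.

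(B) We follow [AK95]. Let $g$ be the unknown narrow DNF. Generate a pair of keys, and write the verification algorithm as a circuit of fan-in two.

Consider triples $(x,\sigma,\gamma)$, consisting of a message, a signature, and a value for each gate of the circuit. Let $\mathrm{Bad}(x,\sigma,\gamma)$ state that some gate value is inconsistent with its inputs, or that the output gate is zero. This is a DNF with $\mathrm{poly}(n)$ terms of length at most three. Put
$$f(x,\sigma,\gamma)=g(x)\vee\mathrm{Bad}(x,\sigma,\gamma).$$
Let $k=\max(3,\lceil\log n\rceil)$. By branching on additional variables, split each term of $f$ into at most $2^k$ terms of length exactly $k$. So $f$ is an equal-length DNF with $\mathrm{poly}(n)$ variables and terms.

Let $e(x)$ be the triple formed by $x$, its signature, and the correct gate values. Then $f(e(x))=g(x)$. Run the equal-length learner on the examples $(e(x),g(x))$, and answer a membership query $(x,\sigma,\gamma)$ as follows.

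- If $\mathrm{Bad}$ holds, answer $1$.
- Otherwise, if $x$ appeared in an earlier example, answer with its label.
- Otherwise, abort.

All the answers given are correct, and an abort exhibits a valid signature of a new message. With the labeled examples hardwired, the simulation is a forger of size $n^{O(\log n)}$. So it aborts with negligible probability. If the learner outputs $h$, then $h\circ e$ has the same error on $g$ as $h$ has on $f$. ∎

**Remark 5.2.** Under the assumption, a learner for equal-length DNF with running time $\mathrm{poly}(n)\,s^{o(\log s)}$ would learn $(\log n)$-juntas from random examples in time $n^{o(\log n)}$, under every distribution. This applies to exact learners too, since equivalence queries can be simulated by examples [Ang88]. To our knowledge, no such junta algorithm is known even for the uniform distribution [MOS04, Val15].
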